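# A Sharp Refinement of the Square-Root Error Bound for Strongly Convex Programs, with an Application to Least 2-Norm Solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and De Leone bounded the distance from a point to the solution of a differentiable strongly convex program by the square root of its Karush-Kuhn-Tucker violations, for convex constraints that are affine or satisfy the Slater condition. We determine how far this order can be improved under the same assumptions. The order is governed by $\omega(r)$, the largest displacement of the solution caused by a right-hand side perturbation of size $r$. For $n$ variables and $\bar m$ active constraints we prove that
$$\int_0^1\big(\omega(r)/\sqrt r\big)^q\,\frac{dr}{r}<\infty,\qquad q=\min\{n,\bar m+1\}.$$
Conversely, if $q\ge2$, every nonnegative nondecreasing function with this property is majorized near zero by the $\omega$ of some such program. For $m$ constraints and exponent $m+1$, we bound the integral explicitly in terms of $m$, the strong convexity constant and a bound on the multipliers. We apply the method to the computation of least 2-norm solutions of convex programs that admit exact regularization, when the multipliers remain bounded.

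AMS Subject Classifications: 90C25, 90C31

Key Words: Convex programs, error bounds, sensitivity, least 2-norm solutions

## 1. Introduction

This paper concerns the program
$$\min_x\ f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1.1}$$
where $f:R^n\to R$ and $g:R^n\to R^m$ are differentiable and convex, and for some $k>0$
$$(\nabla f(y)-\nabla f(x))(y-x)\ge k\|y-x\|_2^2\quad\text{for all }x,y\in R^n. \tag{1.2}$$
Sign constraints, if present, are counted among the components of $g$. In Sections 1 to 3 we assume that
$$\text{either } g \text{ is affine and (1.1) is feasible, or } g(\hat x)<0 \text{ for some } \hat x. \tag{1.3}$$
Under these hypotheses Mangasarian and De Leone [10, Theorem 2.2] bounded the distance from any $x$ to the solution $\bar x$ by the square root of a sum of Karush-Kuhn-Tucker (KKT) violations.

An approximate KKT point is close to the solution $\bar x(p)$ of a perturbed program
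$$\min_x\ f(x)\quad\text{subject to}\quad g(x)\le p. \tag{1.4}$$
The order of the error bound is therefore decided by $\omega(r)$, the supremum of $\|\bar x(p)-\bar x\|_2$ over admissible perturbations with $\|p\|_\infty\le r$ (see (2.1)). Let $\beta$ bound the 1-norm of multipliers for these programs, and write
$$\omega(r)=a(r)\,(\beta r/k)^{1/2}. \tag{1.5}$$
The theorem of [10] gives $a(r)\le\sqrt2$. We show that $a$ is in fact summable over all scales (Theorem 2.4):
$$\Big(\sum_{j=-\infty}^{\infty}a(2^{-j}r_0)^{m+1}\Big)^{1/(m+1)}\le22\qquad\text{for every } r_0>0. \tag{1.6}$$
Thus the square-root estimate can be tight to within a given factor on only a bounded number of dyadic scales, and that number depends only on the factor and on $m$.

Theorem 2.6 shows that the sum over small scales remains finite with the exponent $q=\min\{n,\bar m+1\}$, where $\bar m$ is the number of constraints active at $\bar x$. Theorem 3.2 is the converse for $q\ge2$. Together they characterize the possible rates: *for $q\ge 2$, a nonnegative nondecreasing function $\varphi$ lies below $\omega$ near zero for some program with the given $n$ and $\bar m$ if and only if $\int_0(\varphi(r)/\sqrt r)^q\,dr/r<\infty$.* The gain over $\sqrt r$ is of logarithmic type rather than a higher power of $r$, and the converse shows that nothing more holds under (1.2) and (1.3). Section 4 applies the method to a regularization scheme for least 2-norm solutions.

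Stability results for quadratic programs go back to Daniel [3], and the general Hölder estimates of order $\frac12$ are treated by Bonnans and Shapiro [1, Chapter 4]. The estimate $\omega(r)=o(\sqrt r)$ follows easily from directional differentiability of the optimal value, and we do not claim it as new. For twice continuously differentiable data, Robinson [13] and Hager and Gowda [6] obtain local bounds of order one. Yen [16] does so for affine constraints and a Lipschitz gradient. These results are asymptotically stronger than ours where they apply, but they need more smoothness, and their constants are not controlled by $k$, $\beta$ and $m$. Li and Li [9] show, for strongly convex composite problems, that a local KKT bound of order one is equivalent to a local error bound for the dual. We know of no earlier form of (1.6), of the exponent $q$, or of the converse.

Our proofs use an exact penalty function [7] and Moreau's envelope [12]. They also borrow an idea from the entropy estimates of Dudley [4] and Bronshtein [2]: after smoothing, a cap of height $\eta$ on a convex surface has width at least of order $\sqrt\eta$. Related comparisons of uniform and integral distances between convex bodies are due to Vitale [15].

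We end this section with our notation. The scalar product of $x$ and $y$ is written $xy$, the vector of ones is $e$, and $x_+$ is the componentwise positive part. The Lagrangian is $L(x,u):=f(x)+ug(x)$. A *multiplier* of (1.4) is a $u\ge0$ with $\nabla_xL(\bar x(p),u)=0$ and $u(g(\bar x(p))-p)=0$. It is *basic* if the gradients $\nabla g_i(\bar x(p))$ with $u_i>0$ are linearly independent. Gradients of differentiable convex functions are continuous [14, Corollary 25.5.1]. A nonnegative nondecreasing function $\varphi$, defined for small $r>0$, belongs to the class $\mathcal D_q$ if
$$\sum_{j\ge j_0}\big(2^{j/2}\varphi(2^{-j})\big)^q<\infty\quad\text{for some } j_0.$$
By monotonicity this is equivalent to convergence of $\int_0(\varphi(r)/\sqrt r)^q\,dr/r$ at zero. The classes $\mathcal D_q$ increase with $q$, are closed under finite maxima, and contain the functions $Cr$.

## 2. Refined Error Bounds for Strongly Convex Programs

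We begin with a standard bound on multipliers. For $\delta>0$ let $\Pi_\delta$ be the set of $p\ge-\delta e$ for which (1.4) is feasible.

**2.1 Lemma** There is a $\delta>0$ such that (1.4) has a basic multiplier for each $p\in\Pi_\delta$, and all these basic multipliers are uniformly bounded. If $g(\hat x)\le-2\delta e$, then every multiplier for $p\in\Pi_\delta$ satisfies $\|u\|_1\le\|\nabla f(\hat x)\|_2^2/(2k\delta)$.

**Proof** Suppose $g(\hat x)\le-2\delta e$. Then (1.4) satisfies the Slater condition and has a multiplier. Any multiplier $u$ satisfies
$$f(\hat x)-\frac{\|\nabla f(\hat x)\|_2^2}{2k}\le f(\bar x(p))\le f(\hat x)+u(g(\hat x)-p)\le f(\hat x)-\delta\|u\|_1 .$$
Carathéodory's theorem turns a multiplier into a basic one.

If $g$ is affine, take any $\delta>0$. Basic multipliers again exist. The point $\bar x$ violates $g(x)\le p$ by at most $\delta$, so by Hoffman's bound [8] the program (1.4) has a feasible point within a fixed distance of $\bar x$. Hence $\bar x(p)$ and $\nabla f(\bar x(p))$ are bounded on $\Pi_\delta$. There are finitely many linearly independent sets of constraint gradients, so the basic multipliers are bounded. ∎

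Fix such a $\delta$, and any $\beta>0$ such that (1.4) has a multiplier with $\|u\|_1\le\beta$ for each $p\in\Pi_\delta$. Define
$$\omega(r):=\sup\{\|\bar x(p)-\bar x\|_2\mid p\in\Pi_\delta,\ \|p\|_\infty\le r\}, \tag{2.1}$$
and define $a(r)$ by (1.5). For $r\le\delta$ the supremum is over all feasible perturbations of size at most $r$.

The next lemma is the source of the exponent in (1.6).

**2.2 Lemma** (Decreasing sequences of convex functions) Let $d\ge0$ and $Q:=[-1,1]^d$. Let $\phi_j$, with $j$ ranging over an interval of integers, be convex functions on $R^d$ that are $\beta$-Lipschitz in the $\infty$-norm. Suppose that $\beta\ge\phi_j\ge\phi_{j+1}\ge-\beta$ on $Q$, and put $\eta_j:=\max_Q(\phi_j-\phi_{j+1})$. Then
$$\sum_j(\eta_j/\beta)^{1+d/2}\le4\cdot10^d. \tag{2.2}$$

**Proof** We may take $\beta=1$. For $d=0$ the sum telescopes, so let $d\ge1$ and define on $R^d$
$$\psi_j(v):=\min_{w\in Q}\Big\{\phi_j(w)+\frac{\|v-w\|_2^2}{2d}\Big\}.$$
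Then $\psi_j\ge\psi_{j+1}$ and $\sum_j(\psi_j-\psi_{j+1})\le2$ everywhere.

Fix $j$. Let $w\in Q$ attain $\eta_j$, and let $b$ be a subgradient of $\phi_j$ at $w$, so that $\|b\|_1\le1$. Consider $v=w+db+z$ with $z\in R^d$. Replacing $\phi_j$ by its affine minorant at $w$ and minimizing over $R^d$ gives
$$\psi_j(v)\ge\phi_j(w)+\tfrac d2\|b\|_2^2+bz .$$
Using the point $w$ in the definition of $\psi_{j+1}$ gives
$$\psi_{j+1}(v)\le\phi_{j+1}(w)+\tfrac d2\|b\|_2^2+bz+\frac{\|z\|_2^2}{2d}.$$
Hence $\psi_j(v)-\psi_{j+1}(v)\ge\eta_j/2$ whenever $\|z\|_\infty\le\sqrt{\eta_j}$.

These points $v$ fill a cube of volume $2^d\eta_j^{d/2}$. Since $\eta_j\le2$, the cube lies in the set $B:=\{v\mid\|v\|_1\le(2+\sqrt2)d\}$, whose volume is $(2(2+\sqrt2)d)^d/d!\le20^d$. Therefore
$$\sum_j\frac{\eta_j}{2}\,2^d\eta_j^{d/2}\le\int_B\sum_j(\psi_j-\psi_{j+1})\le2\cdot20^d,$$
which is (2.2). ∎

We apply this lemma to difference quotients of a penalized optimal value. For all $p\in R^m$ put
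$$\Phi(x,p):=f(x)+\beta\|(g(x)-p)_+\|_\infty,\qquad V(p):=\min_x\Phi(x,p), \tag{2.3}$$
and let $y(p)$ be the unique minimizer. If (1.4) has a multiplier $u$ with $\|u\|_1\le\beta$, then
$$\Phi(x,p)\ge f(x)+u(g(x)-p)\ge f(\bar x(p))=\Phi(\bar x(p),p),$$
so that $y(p)=\bar x(p)$. In particular this holds on $\Pi_\delta$.

**2.3 Lemma** Let $F$ be a face of dimension $d\le m-1$ of the cube $[-1,1]^m$, and let
$$\omega_F(r):=\sup\{\|y(tw)-y(0)\|_2\mid w\in F,\ 0\le t\le r\}.$$
Then for any $r_0>0$ and $r_j:=2^{-j}r_0$,
$$\sum_{j=-\infty}^\infty\Big(\frac{k\,\omega_F(r_j)^2}{\beta r_j}\Big)^{1+d/2}\le16\cdot20^d. \tag{2.4}$$
In particular $\omega_F\in\mathcal D_{d+2}$.

**Proof** The function $\Phi(x,p)-\frac k2\|x\|_2^2$ is jointly convex, and $\Phi$ is $\beta$-Lipschitz in $p$ for the $\infty$-norm. Hence $V$ is convex and $\beta$-Lipschitz. Evaluating $\Phi$ at the midpoint of $(y(p),p)$ and $(y(p'),p')$ gives
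$$k\|y(p)-y(p')\|_2^2\le4\Big[V(p)+V(p')-2V\Big(\frac{p+p'}2\Big)\Big]. \tag{2.5}$$
In particular $y$ is continuous.

Put $D_r(w):=(V(rw)-V(0))/r$. This function is convex and $\beta$-Lipschitz in $w$, nondecreasing in $r$, and bounded by $\beta$ in absolute value on the cube. Let $\theta(s):=V(sw)$. Then
$$\theta(t)+\theta(0)-2\theta(t/2)=\int_0^t\big(\theta'(s)-\theta'(s/2)\big)\,ds,$$
which is nondecreasing in $t\ge0$ because $\theta$ is convex. So (2.5) with $p=tw$ and $p'=0$ yields
$$k\|y(tw)-y(0)\|_2^2\le4r\big[D_r(w)-D_{r/2}(w)\big]\qquad(0\le t\le r). \tag{2.6}$$
Identify $F$ with $[-1,1]^d$ and apply Lemma 2.2 to $\phi_j:=D_{r_j}$. By (2.6), $k\,\omega_F(r_j)^2/r_j\le4\eta_j$, and (2.4) follows. ∎

We now give the two main results.

**2.4 Theorem** (Error bound with a summable factor) Let $f$ and $g$ be differentiable and convex, let (1.2) and (1.3) hold, and let $\delta,\beta$ be as above. For any $(x,u)\in R^n\times R^m_+$ and any $p$ with $p\ge g(x)$ and $p\ge-\delta e$,
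$$\|x-\bar x\|_2\le\frac{\|\nabla_xL(x,u)\|_2}{k}+\Big(\frac{u(p-g(x))}{k}\Big)^{1/2}+\omega(\|p\|_\infty). \tag{2.7}$$
Here $\omega(r)=a(r)(\beta r/k)^{1/2}$, and for every $r_0>0$
$$\sum_{j=-\infty}^\infty a(2^{-j}r_0)^{m+1}\le22^{m+1},\qquad\int_0^\infty a(r)^{m+1}\,\frac{dr}r\le22^{m+1}\ln2. \tag{2.8}$$

**Proof** Let $s:=\nabla_xL(x,u)$ and $\Delta:=\|x-\bar x(p)\|_2$. Since $x$ is feasible for (1.4), we have $f(x)\ge f(\bar x(p))+\frac k2\Delta^2$. Strong convexity of $L(\cdot,u)$ gives
$$f(\bar x(p))+up\ge L(\bar x(p),u)\ge f(x)+ug(x)-\|s\|_2\Delta+\tfrac k2\Delta^2 .$$
Adding the two inequalities, $k\Delta^2\le\|s\|_2\Delta+u(p-g(x))$. So $\Delta$ is at most the sum of the first two terms in (2.7), and (2.7) follows from the triangle inequality.

Every $p\ne0$ is a positive multiple of a point in one of the $2m$ facets of the cube. Thus $\omega\le\max_F\omega_F$ over these facets. Lemma 2.3 with $d=m-1$ bounds the sum in (2.8) by $32m\cdot20^{m-1}$, and
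$$32m\cdot20^{m-1}\le400\cdot20^{m-1}(1.1)^{m+1}=22^{m+1}. \tag{2.9}$$
Integrating the sum against $dr_0/r_0$ over $[1,2]$ gives the second inequality. ∎

**2.5 Remark** The choice $p=g(x)_+$ is always allowed. The three terms of (2.7) then measure the violations of stationarity, complementarity and feasibility.

The middle term can be removed near the solution. Let $\rho:=\min\{u,-g(x)\}$ componentwise, and suppose $\|\rho\|_\infty\le\delta$. Using $u-\rho$ in place of $u$, with $p=-\rho$, gives
$$\|x-\bar x\|_2\le\|\nabla_xL(x,u-\rho)\|_2/k+\omega(\|\rho\|_\infty). \tag{2.10}$$

If $x=\bar x(p)$ and $u$ is a multiplier of (1.4), the first two terms of (2.7) vanish. Hence $\omega$ is the *smallest* nondecreasing function for which (2.7) holds. At these same points the bound of [10] yields $a(r)\le\sqrt2$. The new content of Theorem 2.4 is (2.8).

The exponent $m+1$ can be lowered when some constraints are inactive or there are few variables, at the price of the explicit constant.

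**2.6 Theorem** (The exact exponent) Under the assumptions of Theorem 2.4, let $\bar m$ be the number of constraints active at $\bar x$. Then
$$\omega\in\mathcal D_q,\qquad q:=\min\{n,\bar m+1\}. \tag{2.11}$$

**Proof** *Step 1: reduction to at most $n$ constraints.* Call an index set $J$ *persistent* if it is the support of a basic multiplier for each member of some sequence $p^i\to0$ in $\Pi_\delta$. There are finitely many index sets. So for all sufficiently small $p\in\Pi_\delta$, every basic multiplier has persistent support.

Let $J$ be persistent. Along its sequence $\bar x(p^i)\to\bar x$, and the multipliers are bounded by Lemma 2.1. Passing to the limit shows that $g_J(\bar x)=0$ and that (1.1) has a multiplier vanishing outside $J$. Thus $|J|\le\min\{n,\bar m\}$, and $\bar x$ solves the program that retains only the constraints in $J$.

This reduced program satisfies the Slater condition. Either it inherits the condition, or its constraints are affine with linearly independent gradients. Let $\omega_J$ be its function (2.1), with $\omega_\emptyset:=0$. If (1.4) has a multiplier with support $J$, then $\bar x(p)$ solves the reduced program with right-hand side $p_J$. Hence for small $r$
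$$\omega(r)\le\max\{\omega_J(r)\mid J\text{ persistent}\}.$$
If $|J|<n$, Theorem 2.4 gives $\omega_J\in\mathcal D_{|J|+1}\subset\mathcal D_q$. If $|J|=n$, then $q=n$. It therefore remains to prove $\omega\in\mathcal D_n$ when $m=n$, the Slater condition holds and $g(\bar x)=0$.

*Step 2: the case $m=n$.* Let $r$ be small. By continuity some $p$ with $\|p\|_\infty\le r$ attains $\omega(r)$. Put $x:=\bar x(p)$, and let $u$ be a basic multiplier with support $J$. If $|J|<n$, then $\omega(r)\le\omega_J(r)$ as in Step 1, and $\omega_J\in\mathcal D_n$.

Otherwise $u>0$, $g(x)=p$ and $\nabla g(x)$ is nonsingular. For $x'$ near $x$ the vector $-\nabla f(x')\nabla g(x')^{-1}$ is still positive, so $x'=\bar x(g(x'))$. Consequently $x$ is a local maximizer of $\|x'-\bar x\|_2^2$ subject to $\|g(x')\|_\infty\le r$. The constraint gradients are independent, so the KKT conditions of this maximization give
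$$x-\bar x\in\operatorname{span}\{\nabla g_i(x)\mid i\in I\},\qquad I:=\{i\mid|p_i|=r\}.$$
There are three possibilities.

(a) If $I$ is empty, then $\omega(r)=0$.

(b) If $I=\{i\}$, then $x-\bar x$ is parallel to $\nabla g_i(x)$. As $r\to0$,
$$\|\nabla g_i(x)\|_2\|x-\bar x\|_2=|\nabla g_i(x)(x-\bar x)|\le r+o(\|x-\bar x\|_2).$$
Since $g_i(\hat x)<0=g_i(\bar x)$, we have $\nabla g_i(\bar x)\neq0$. So $\omega(r)\le Cr$ with $C$ independent of $r$.

(c) If $|I|\ge2$, then $p/r$ lies in a face $F$ of dimension $n-2$. So $\omega(r)\le\omega_F(r)$, and $\omega_F\in\mathcal D_n$ by Lemma 2.3.

Thus for small $r$, $\omega$ is bounded by the maximum of finitely many members of $\mathcal D_n$. ∎

The following is immediate from (2.8), (2.11) and the divergence of $\int_0 dr/(r\ln(1/r))$.

**2.7 Corollary** Under the assumptions of Theorem 2.4, for any $\theta>0$ the inequality $\omega(2^{-j})\ge\theta(\beta2^{-j}/k)^{1/2}$ holds for at most $(22/\theta)^{m+1}$ integers $j$. Moreover
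$$\liminf_{r\downarrow0}\ \omega(r)\,r^{-1/2}\big(\ln(1/r)\big)^{1/q}=0. \tag{2.12}$$

## 3. Sharpness of the Error Bounds

We show in this section that (2.11) is the only restriction on how large $\omega$ can be near zero. The construction rests on a packing lemma, which is a converse to Lemma 2.2.

**3.1 Lemma** Let $d\ge0$, and let $\eta_j>0$ satisfy $\sum_j\eta_j^{1+d/2}<\infty$. Then there exist $\xi_j\in R^d$ tending to zero, and positive nonincreasing $\tau_j$ tending to zero, such that
$$\tau_j-\tau_i+\|\xi_i-\xi_j\|_2^2\ge\eta_j\qquad\text{for all } i>j. \tag{3.1}$$

**Proof** Split the indices into consecutive finite blocks $B_1,B_2,\dots$ such that
$$\sum_{j\in B_l}\eta_j^{1+d/2}\le\rho_l^{d+2},\qquad\rho_l:=2^{-l}\rho_0 .$$
This is possible for large $\rho_0$, since the tails of the series tend to zero. Put $T_l:=2\sum_{s\ge l}\rho_s^2$.

For the block $B_l$, let $\Omega$ be the closed Euclidean ball of radius $\rho_l$ about the origin (a single point if $d=0$). Start with the constant function $G=T_l$ on $\Omega$. For each $j\in B_l$ in turn, let $\xi_j$ maximize $G$ on $\Omega$, put $\tau_j:=G(\xi_j)$, and replace $G$ by
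$$\min\{G(\xi),\ \tau_j-\eta_j+\|\xi-\xi_j\|_2^2\}.$$
Within the block, the $\tau_j$ are then nonincreasing and (3.1) holds.

Before step $j$ we have $G\le\tau_j$, so this step lowers $G(\xi)$ by at most $(\eta_j-\|\xi-\xi_j\|_2^2)_+$. It therefore lowers the mean of $G$ over $\Omega$ by at most $\eta_j^{1+d/2}/\rho_l^d$. The mean stays at least $T_l-\rho_l^2$, and hence
$$T_l-\rho_l^2\le\tau_j\le T_l\qquad(j\in B_l).$$
If $i$ lies in a later block, then $\tau_j-\tau_i\ge T_l-\rho_l^2-T_{l+1}=\rho_l^2\ge\eta_j$. This proves (3.1), and the remaining assertions follow since $\rho_l\to0$ and $T_l\to0$. ∎

**3.2 Theorem** (Every admissible rate occurs) Let $n\ge2$, $\bar m\ge1$, $q:=\min\{n,\bar m+1\}$ and $\varphi\in\mathcal D_q$. There is a program (1.1) in $n$ variables, with $f$ differentiable and $k=1$, and with $\bar m$ affine constraints that satisfy the Slater condition and are all active at $\bar x$, such that
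$$\omega(r)\ge\varphi(r)\qquad\text{for all sufficiently small } r>0.$$

**Proof** It suffices to treat $n=q$ and $m=\bar m=q-1$. Further variables can be added with objective $\frac12\|\cdot\|_2^2$, and further constraints by repeating one of them. Write $x=(v,z)\in R^m\times R$ and $d:=q-2$.

*Step 1: affine functions.* For large $j$ put
$$r_j:=2^{-j},\qquad t_j:=\varphi(2r_j)+r_j,\qquad\eta_j:=4t_j^2/r_j .$$
The $t_j$ decrease strictly to zero, and $\sum_j\eta_j^{1+d/2}<\infty$. Take $\xi_j,\tau_j$ from Lemma 3.1. Translate all the $\xi_j$ by $e/2$ and discard finitely many indices, so that $\xi_j\in[0,1]^d$ and $r_j\le1$. Define
$$p^j:=r_j(\xi_j,1),\qquad A_j:=\big(2\xi_j,\ \tau_j-\|\xi_j\|_2^2\big),\qquad\gamma_j:=\sum_{l\ge j}r_{l+1}(\tau_l-\tau_{l+1}),$$
$$X_j:=(p^j,t_j),\qquad\ell_j(v,z):=A_jv-t_jz-\gamma_j .$$
All these quantities converge as $j\to\infty$. We denote their limits by the index $\infty$; in particular $X_\infty=0$ and $\gamma_\infty=0$.

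For $i\ne j$ let $\Delta_{ji}:=\ell_j(X_j)-\ell_i(X_j)$. Direct calculation gives
$$\Delta_{ji}=r_j\big(\tau_j-\tau_i+\|\xi_i-\xi_j\|_2^2\big)+(t_i-t_j)t_j+\gamma_i-\gamma_j . \tag{3.2}$$
We claim that $\Delta_{ji}>0$ in every case.

- If $j<i\le\infty$, then $\gamma_j-\gamma_i\le\frac12r_j(\tau_j-\tau_i)$. By (3.1), $\Delta_{ji}\ge\frac12r_j\eta_j-t_j^2=t_j^2$.
- If $i<j<\infty$, then $\gamma_i-\gamma_j\ge r_j(\tau_i-\tau_j)$. So $\Delta_{ji}\ge(t_i-t_j)t_j>0$.
- If $i<j=\infty$, then $\Delta_{ji}=\gamma_i$, which is positive because $\tau_i>0$ and $\tau_l\to0$.

*Step 2: smoothing.* For finite $i$, let $\kappa_i$ be the infimum of all $\Delta_{ij}$ and $\Delta_{ji}$ with $j\neq i$. These numbers are positive and have positive limits as $j\to\infty$, so $\kappa_i>0$. Put $\sigma_i:=\min\{\kappa_i/3,r_i\}$ and $\sigma_\infty:=0$. Then
$$\Delta_{ji}>\sigma_i+\sigma_j\qquad(i\ne j). \tag{3.3}$$
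Let the $\zeta_j$ be independent and uniform on $[-1,1]$, and define
$$h(x):=\mathbb E\ \max_{j\le\infty}\{\ell_j(x)+\sigma_j\zeta_j\}.$$
The index set, with $\infty$ adjoined, is compact, and the coefficients are continuous on it. So the maximum is attained, and it is a convex function of $x$ with a Lipschitz constant independent of $\zeta$.

For fixed $x$, any two indices tie with probability zero. Almost surely, then, the maximizing index is unique, and the maximum is differentiable at $x$ with the gradient of the corresponding $\ell_j$. By dominated convergence the convex function $h$ has partial derivatives at every point, and hence is differentiable. By (3.3) the maximizing index at $X_j$ is always $j$. Therefore
$$\nabla h(X_j)=(A_j,-t_j)\qquad(j\le\infty). \tag{3.4}$$

*Step 3: the program.* Choose $M>1+\sup_j\|A_j\|_\infty$, and let
$$f(v,z):=h(v,z)+\tfrac12\big(\|v\|_2^2+z^2\big)-M\,ev,\qquad g(v,z):=v .$$
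By (3.4), at $X_j$ the derivative of $f$ in $z$ vanishes, and its gradient in $v$ is $A_j+p^j-Me<0$. So $X_j$ satisfies the KKT conditions of (1.4) with $p=p^j$. Thus $\bar x=X_\infty=0$ and $\bar x(p^j)=X_j$.

Since $\|p^j\|_\infty=r_j$, for $r_j\le r\le2r_j$ we obtain
$$\omega(r)\ge t_j\ge\varphi(2r_j)\ge\varphi(r). \qquad ∎$$

The perturbations $p^j$ are nonnegative, so the theorem also applies to the feasibility term in (2.7) with $p=g(x)_+$. After a translation that makes $\bar x$ positive, the inactive constraints $x\ge0$ may be appended. The examples then have precisely the form considered in [10].

**3.3 Example** The function $\varphi(r)=\sqrt r\,(\ln(1/r))^{-s}$ belongs to $\mathcal D_q$ exactly when $s>1/q$. Hence for $q\ge2$ the exponent $q$ in (2.11) cannot be lowered, and the exponent $1/q$ in (2.12) cannot be raised.

Nor can $\sqrt r$ be replaced by any fixed positive function $\psi(r)=o(\sqrt r)$, even with a constant depending on the program. To see this, choose $s_i\downarrow0$ with $\psi(s_i)\le4^{-i}\sqrt{s_i}$. The function $\varphi(r):=\max\{2^{-i}\sqrt{s_i}\mid s_i\le r\}$ lies in $\mathcal D_q$. The corresponding program has $\omega(s_i)/\psi(s_i)\ge2^i$ for large $i$.

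**3.4 Remark** The exponent $m+1$ in (2.8) is best possible even for infinitely differentiable data, although each such program has $\omega(r)=O(r)$.

Indeed, let $0<q'<m+1=n$ and $\varphi(r)=\sqrt r\,(\ln(1/r))^{-1/q'}$. Replace $h$ in the proof of Theorem 3.2 by its mollifications. These are convex, obey the same gradient bound, and converge uniformly to $h$. The resulting programs all admit $k=1$, $\delta=1$ and $\beta=2mM$, and their solutions converge to $\bar x(p)$ for each $p$. By Fatou's lemma their sums $\sum_ja(2^{-j})^{q'}$ are unbounded.

## 4. Application to Least 2-Norm Solutions of Convex Programs

Let $c:R^n\to R$ and $g:R^n\to R^m$ be differentiable and convex. To find the least 2-norm minimizer of $c$ subject to $g(x)\le0$, one solves
$$\min_x\ f_\varepsilon(x):=c(x)+\frac\varepsilon2\|x\|_2^2\quad\text{subject to}\quad g(x)\le0 \tag{4.1}$$
approximately for decreasing $\varepsilon$. The regularization is *exact* if one point $\bar x$ solves (4.1) for all $\varepsilon$ in some interval $(0,\bar\varepsilon]$. This point is then the least 2-norm solution. Exactness holds for solvable linear programs [11], and is characterized for convex programs in [5].

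As in [10], we consider dual methods, which produce $u\ge0$ together with the minimizer $x$ of $f_\varepsilon+ug$. We measure their accuracy by the vector $p(x,u)$ with components
$$p_l(x,u):=g_l(x)\ \text{ if } u_l>0,\qquad p_l(x,u):=g_l(x)_+\ \text{ if } u_l=0 .$$
The square-root bound gives an error of order $(\|p\|_\infty/\varepsilon)^{1/2}$, and so ensures convergence only when $\|p\|_\infty=o(\varepsilon)$. The next theorem allows $\|p\|_\infty=O(\varepsilon)$.

**4.1 Theorem** (Convergence at the critical accuracy) Suppose that for each $\varepsilon\in(0,\bar\varepsilon]$ the point $\bar x$ solves (4.1) with a multiplier of 1-norm at most $\beta$. Let $\varepsilon_i\in(0,\bar\varepsilon/2]$ be nonincreasing, and let $0<r_{i+1}\le r_i/2$. Let $u^i\ge0$ satisfy $\|u^i\|_1\le\beta$, let $x^i$ minimize $f_{\varepsilon_i}+u^ig$, and suppose $\|p(x^i,u^i)\|_\infty\le r_i$. Then
$$\sum_i\Big(\frac{\varepsilon_i\|x^i-\bar x\|_2^2}{2\beta r_i}\Big)^{(m+1)/2}\le22^{m+1}. \tag{4.2}$$

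**Proof** Define $V_\varepsilon$, $y_\varepsilon$ and $D_r^\varepsilon$ as in Section 2, with $f=f_\varepsilon$ and $k=\varepsilon$. The pair $(x^i,u^i)$ satisfies the KKT conditions for the right-hand side $p^i:=p(x^i,u^i)$. Hence $x^i=y_{\varepsilon_i}(p^i)$, and likewise $\bar x=y_\varepsilon(0)$.

The value $V_\varepsilon(p)$ is concave in $\varepsilon$, while $V_\varepsilon(0)=f_\varepsilon(\bar x)$ is affine on $(0,\bar\varepsilon]$. So for $w$ in the cube, $D^\varepsilon_r(w)$ is concave in $\varepsilon\in(0,\bar\varepsilon]$ and bounded by $\beta$ in absolute value. Its slopes on $(0,\bar\varepsilon/2]$ are therefore at least $-4\beta/\bar\varepsilon$. Put
$$\phi_i(w):=D^{\varepsilon_i}_{r_i}(w)+4\beta\varepsilon_i/\bar\varepsilon-\beta .$$
On the cube we have $|\phi_i|\le2\beta$ and
$$\phi_i-\phi_{i+1}\ge D^{\varepsilon_i}_{r_i}-D^{\varepsilon_i}_{r_i/2}\ge0 .$$
By (2.6), $\varepsilon_i\|x^i-\bar x\|_2^2\le4r_i\max_F(\phi_i-\phi_{i+1})$ for some facet $F$. Apply Lemma 2.2 on each of the $2m$ facets, with $2\beta$ in place of $\beta$. This bounds the sum in (4.2) by $32m\cdot20^{m-1}$, and (2.9) completes the proof. ∎

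**4.2 Remark** Keep the assumptions on $\bar x$, $u^i$ and $x^i$, but let $\varepsilon_i=\mu^i\varepsilon_0$ with $\mu\in(0,1)$ and $\|p(x^i,u^i)\|_\infty\le C\varepsilon_i$. Discard finitely many terms and split the rest into finitely many subsequences with ratio at most $\frac12$. Then (4.2) gives $\sum_i\|x^i-\bar x\|_2^{m+1}<\infty$, so $x^i\to\bar x$.

This is the analogue of the boundary case $\nu=\mu^{1/2}$ excluded in [10, Theorem 3.7], although our residual is more demanding than the one used there. For linear programs the polyhedral theory [16] gives a faster rate, with a constant that depends on the constraint matrix. Theorem 4.1 needs neither linearity nor such a constant.
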